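\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}

\title{The cost of learning the linear quadratic regulator\\ without a stabilizing controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharpest regret bounds for the linear quadratic regulator with unknown dynamics assume that the learner is handed a stabilizing controller. Without one, the known guarantees are exponential in the state dimension $n$ or in the number of unstable modes. We show that neither quantity belongs in the exponent. Let $d$ be the number of inputs, and let $H$ bound the norms of the Riccati solution and the input matrix. We give an algorithm that needs no information about the dynamics and whose expected regret, on every stabilizable system and at every horizon $T$, is at most
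\[
n^{O(1)}\exp\big(O(d\log^2H)\big)+H^{O(1)}d\sqrt{nT}.
\]
We prove lower bounds showing that the exponent $d\log^2H$ has the optimal order for fixed $d$ and for fixed large $H$, and is always optimal up to a factor of its own logarithm. In particular, the cost of learning a single-input system from scratch is quasi-polynomial and cannot be made polynomial. The upper bound rests on a discount homotopy that probes only the input directions. The main lower bound rests on an exact volume formula for Toeplitz Gram matrices.
\end{abstract}

\section{Introduction}
A reinforcement learning algorithm that runs on physical equipment can do the most damage at the start, when it knows the least. The linear quadratic regulator (LQR) with unknown dynamics is the simplest continuous problem in which this danger can be measured. Its long-run behavior is well understood: \citet{wj} proved that noisy certainty equivalent control has regret $O_p(\sqrt T)$, the rate of the lower bound of \citet{sf}. Their algorithm is given a stabilizing controller, however, and their bound hides all dependence on the system. They close by calling for an understanding of that dependence. This paper studies its largest component, the cost paid by a learner who must find the stabilizing controller too.

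\subsection{Problem statement}
The state $x_t\in\R^n$ starts at $x_0=0$ and responds to the input $u_t\in\R^d$ according to
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\calN(0,I_n).
\end{equation}
The matrix $\Theta=[A,B]$ is unknown. An algorithm $U$ chooses $u_t$ from the states and inputs seen so far, possibly at random. There is one trajectory and there are no resets. We take identity cost weights, so that cost and regret are
\[
\calJ(U,T)=\sum_{t=0}^{T-1}\big(|x_t|^2+|u_t|^2\big),\qquad \calR(U,T)=\calJ(U,T)-\calJ(U^*,T).
\]
Here $U^*$ is the optimal controller $u_t=Kx_t$, given by
\[
K=-(I+B^\top PB)^{-1}B^\top PA,\qquad P=I+K^\top K+(A+BK)^\top P(A+BK),\quad P\succ0 .
\]
We write $K(\Theta)$ when the system needs to be named. The difficulty of controlling the system when it is \emph{known} is measured by
\[
H=H(\Theta)=\max\{16,\ \norm P,\ \norm B^2\},
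\]
with $H(\Theta)=\infty$ if $\Theta$ is not stabilizable. Our question is whether a system that is easy to control is also easy to learn to control.

The answer is governed by $\Lambda=d\log^2H$. We prove that one algorithm achieves
\[
\E\calR(U,T)\le n^Ce^{C\Lambda}+H^Cd\sqrt{nT}
\]
on all stabilizable systems. We also prove that every algorithm incurs regret $e^{c\Lambda/\log\Lambda}$ on some system with $n$ and $T$ of order $H+d$. The factor $\log\Lambda$ can be dropped when $d$ is fixed, and also when $H$ is a fixed large number.

\subsection{Related works}
With a stabilizing controller in hand, regret polynomial in the dimensions is attainable \citep{dean,mania,cohen}. \citet{sf} identified $d\sqrt{nT}$ as the optimal rate up to logarithms and system constants. \citet{jp} gave bounds in expectation, and \citet{wj} removed the logarithms in probability.

Algorithms that start without such a controller include those of \citet{ays}, \citet{ftm}, \citet{lale} and \citet{ch}. Their guarantees allow an initial cost at least exponential in $n$. \citet{ch} proved that a cost of $2^{\Omega(n)}$ is unavoidable, using systems with $d=n$. \citet{hwq} bounded the transient by $2^{O(k\log n)}$ for noiseless systems with $k$ unstable modes, under spectral gap and conditioning assumptions, and \citet{znq} extended that approach to noisy systems. But $k$ can be large in an easy system. Consider a shift register whose first coordinate receives the input plus twice the last coordinate. It has $k=n$, $d=1$ and $H=O(n)$. The bounds just listed are exponential in $n$ for this system, whereas ours is $\exp(O(\log^2n))$.

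\citet{tsiamis} constructed underactuated systems with exponentially large regret, and \citet{zs} showed more generally that systems that are hard to control are hard to learn. These bounds become large through the system's own cost and Gramians. Our upper bound is a converse, and our lower bounds show that no polynomial converse holds. More recently, \citet{liu} determined the growth in $T$ of the minimax regret on a fixed compact family with no common stabilizer, and \citet{ho} solved a scalar adversarial problem exactly. Our concern is how the cost grows with the size and difficulty of the system.

Several of our ingredients come from earlier work. Probing with geometrically increasing inputs is due to \citet{ch}. Stabilizing through a sequence of discounted problems was proposed by \citet{lamperski} and \citet{perdomo}. Our stability certificate is a form of the robustness argument of system level synthesis \citep{mwa}, and the exploration schedule after stabilization is that of \citet{sf}.

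\subsection{Algorithms and assumptions}
\begin{assumption}[Stabilizability]\label{asm}
The pair $(A,B)$ is stabilizable. Equivalently, $H<\infty$.
\end{assumption}
\noindent The learner is told neither a stabilizing gain nor a bound on $H$.

The algorithms use three large universal integers $a$, $b$ and $C_0$, chosen in that order. Algorithm~\ref{alg:stab} receives an integer guess $h\ge16$ for $H$ and sets
\[
\beta=h^{-a},\quad \delta=\beta^{1/5},\quad \rho=h^b,\quad \kappa=\rho^{-1/4},\quad N=ah^2,\quad J=\lceil\log_2(4h\log h)\rceil .
\]
Its $j$th stage stabilizes the discounted system $r_j\Theta$, where
\[
r_j=h^{-2^{1-j}}\quad(0\le j<J),\qquad r_J=1 .
\]

\begin{algorithm}[ht]
\caption{Stabilization by Impulse Experiments}\label{alg:stab}
\begin{algorithmic}[1]
\REQUIRE Guess $h$, noise allowance $\nu>0$.
\STATE Set $F=0$ and $\alpha=\nu$.
\FOR{$j=1,\dots,J$}
\FOR{$i=1,\dots,d$}
\STATE Multiply $\alpha$ by $\rho$. For $m=a2^j$ steps apply $u_t=Fx_t$, adding the impulse $\alpha e_i$ at the first step. Abort if a state has norm above $\sqrt\rho\,\alpha$.
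\ENDFOR
\STATE Let $Z$ and $X^+$ have as columns the $md$ pairs $(x_t,u_t)$ and next states $x_{t+1}$ of this stage, each divided by the value of $\alpha$ in its experiment. Set
\[
\hat\Theta=X^+Z^\top(ZZ^\top+\kappa^2I)^{-1},\qquad D=\kappa(ZZ^\top+\kappa^2I)^{-1/2}.
\]
\STATE Over $\zeta_k=(X_k,U_k)\in\R^{(n+d)\times d}$, with $\zeta_0=(0,I_d)$ and $X_{N+1}=0$, minimize
\begin{equation}\label{eq:plan}
\sum_{k=0}^N\Big(\fro{\zeta_k}^2+\beta^{-1}\fro{X_{k+1}-r_j\hat\Theta\zeta_k}^2+\beta^{-1}\fro{D\zeta_k}^2\Big).
\end{equation}
\STATE With $\mathbf X=[X_1,\dots,X_N]$ and $\mathbf U=[U_1,\dots,U_N]$, set $F=\mathbf U\mathbf X^\top(\mathbf X\mathbf X^\top+\delta^2I)^{-1}$. Abort if $\norm F>h$.
\ENDFOR
\RETURN $F$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} tries increasing guesses, and follows a successful stabilization with certainty equivalent control. We call each pass through its outer loop a \emph{round}, and each pass through its inner loop an \emph{epoch}. An abort ends the round, and the next round starts from the current state. The computations are least-squares problems and Riccati equations.

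\begin{algorithm}[ht]
\caption{Certainty Equivalent Control from Scratch}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$h=16,16^2,16^4,16^8,\dots$}
\STATE Set $\tau_0=(h+n+d)^{C_0}$ and $\nu=|x|+\tau_0$, where $x$ is the current state.
\STATE Obtain $F$ from Algorithm~\ref{alg:stab} with input $(h,\nu)$. Set $\bar\nu=\nu\rho^{dJ+1}$.
\STATE (Cooling.) Apply $u_t=Fx_t$ for $\lceil\tau_0\log\bar\nu\rceil$ steps. Abort if $|x_t|>\bar\nu$.
\FOR{$\tau=\tau_0,2\tau_0,4\tau_0,\dots$}
\STATE For $\tau$ steps: abort if $|x_t|>\tau^{1/100}$, and otherwise apply
\[
u_t=Fx_t+(n/\tau)^{1/4}\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\calN(0,I_d).
\]
\STATE Let $\hat\Theta$ be the least-squares estimate from these $\tau$ steps. Abort unless it is unique and $H(\hat\Theta)\le2h$. Set $F=K(\hat\Theta)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Notation}
We write $|\cdot|$, $\norm\cdot$ and $\fro\cdot$ for the Euclidean, operator and Frobenius norms, and $|x|_P^2=x^\top Px$. Pairs $(x,u)$ are stacked vertically, and $L=A+BK$. The constants $c$ and $C$, and those hidden in $\lesssim$ and $O(\cdot)$, are universal: they depend on neither the system nor its dimensions.

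For a formal power series $G=\sum_kG_kz^k$ with matrix coefficients, let $\norm G_r=\sum_kr^k\norm{G_k}$. This norm is submultiplicative. The vector of the first $t$ coefficients of $G$ is $[G]_t$. The \emph{impulse response} of a gain $F$ is the series $Y^F$ with coefficients
\[
Y^F_0=(0,I_d),\qquad Y^F_k=(I_n,F)\,(A+BF)^{k-1}B\quad(k\ge1).
\]

\subsection{Outline}
Section~\ref{sec:stab} bounds the transient of Algorithm~\ref{alg:stab}. Section~\ref{sec:regret} turns this into a regret bound for Algorithm~\ref{alg:main}. Section~\ref{sec:lower} gives the lower bounds. The main text contains sketches, and the appendices contain full proofs.

\section{Bounding the transient by $\exp(O(d\log^2H))$}\label{sec:stab}
Call a gain $F$ \emph{$r$-good} if
\[
\norm F\le h\qquad\text{and}\qquad\sum_{k\ge0}r^k\norm{(A+BF)^k}\le h^a .
\]
An $r_{j-1}$-good gain need not stabilize the system. It does limit the growth of the state to a power of $h$ over the $a2^j$ steps of an experiment in stage $j$. We show that $d$ such experiments suffice to compute an $r_j$-good gain.

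These experiments reveal little about $A$ as a whole. The first lemma says that they do determine it along the impulse response of the next discounted optimal controller.

\begin{lemma}[Identification]\label{lem:id}
Let $h\ge H$. Suppose that at the start of stage $j$ the gain $F$ is $r_{j-1}$-good and $|x|\le\sqrt\rho\,\alpha$, and that $|\varepsilon_t|\le\nu$ throughout the stage. Then none of its experiments aborts, and with $r=r_j$,
\begin{equation}\label{eq:id}
\hat\Theta-\Theta=MD\ \text{ for some }\norm M\le3h,\qquad \norm{DY^{K(r\Theta)}}_r\le\beta .
\end{equation}
\end{lemma}
The full proof is in Appendix~\ref{app:id}.
\begin{proof}(sketch)
Each impulse is much larger than everything before it. The normalized data are therefore close to the first $m$ coefficients of $Y^F$, and $D$ nearly annihilates these. Every other impulse response is $Y^F$ times a $d\times d$ power series. So $D$ also nearly annihilates the first $m$ coefficients of $Y^K$, and the remaining coefficients are negligible after discounting.
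\end{proof}

\begin{lemma}[Synthesis]\label{lem:syn}
If $h\ge H$ and \eqref{eq:id} holds, the gain computed at the end of stage $j$ is $r_j$-good.
\end{lemma}
The full proof is in Appendix~\ref{app:syn}.
\begin{proof}(sketch)
The penalties in \eqref{eq:plan} force the minimizer to be nearly a true trajectory of nearly optimal cost. It is then nearly generated by a static gain, and ridge regression finds such a gain with small norm. This gain has a bounded impulse response. Its closed loop differs from the optimal closed loop only through $B$, so it is stable on all of $\R^n$, including the directions that were never probed.
\end{proof}

The two lemmas give the main result of this section. It uses no probabilistic assumption, and $n$ does not appear in it.

\begin{theorem}\label{thm:stab}
Let $h\ge H$. Run Algorithm~\ref{alg:stab} from a state of norm at most $\nu$, under arbitrary disturbances with $|\varepsilon_t|\le\nu$. Then it does not abort, and after $O(dh\log h)$ steps it returns a $1$-good, and hence stabilizing, gain. Throughout,
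\[
|x_t|+|u_t|\le\nu\exp(Cd\log^2h).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:basic} below, $\norm A\le2h$. Since $r_0=h^{-2}$, the gain $F=0$ is $r_0$-good. Lemmas~\ref{lem:id} and~\ref{lem:syn} now apply inductively to $j=1,\dots,J$. The number of steps is at most $2ad2^J$. The final value of $\alpha$ is $\nu\rho^{dJ}$, and all states and inputs are at most $\rho$ times this. Finally, $\log\rho$ and $J$ are both $O(\log h)$.
\end{proof}

\section{Bounding the regret by $n^{C}\exp(Cd\log^2H)+H^Cd\sqrt{nT}$}\label{sec:regret}
\begin{theorem}\label{thm:regret}
For every system \eqref{eq:system} satisfying Assumption~\ref{asm} and every $T\ge1$, Algorithm~\ref{alg:main} has
\[
\E\calR(U,T)\le n^C\exp(Cd\log^2H)+H^Cd\sqrt{nT}.
\]
\end{theorem}
The logarithm-free rate of \citet{wj} thus holds in expectation and without prior information. The cost of having no stabilizing controller is additive. The full proof is in Appendix~\ref{app:regret}.

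\begin{proof}(sketch)
The main point is that the estimate from a completed epoch is accurate even when the guess $h$ is wrong.

\begin{lemma}\label{lem:epoch}
Consider an epoch of length $\tau$ in a round with any guess $h$, and let $\theta=\tau^{1/100}$. There are an event $\mathcal E$ and a random variable $\Delta$ such that, conditionally on the history before the epoch,
\[
\P(\mathcal E^c)\le e^{-\sqrt\theta},\qquad \E\Delta^2\lesssim h^2d\sqrt{n/\tau}.
\]
On $\mathcal E$, all $\varepsilon_t$ and $\eta_t$ in the epoch have norm at most $\sqrt\theta$. If in addition the $\tau$ steps are completed, then $\hat\Theta$ is unique and $\fro{\hat\Theta-\Theta}\le\Delta\le\tau^{-1/5}$.
\end{lemma}

An accurate estimate that passes the test $H(\hat\Theta)\le2h$ gives a nearly optimal gain. The next epoch then has regret $h^{O(1)}d\sqrt{n\tau}$. By Theorem~\ref{thm:stab}, a round with $h\ge H$ aborts with probability at most $e^{-2hd}$. This is small enough to pay for all later rounds.
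\end{proof}

\section{Bounding the regret of every algorithm from below}\label{sec:lower}
In this section $H$ denotes a number. Let
\[
\calR^*(n,d,H,T)=\inf_U\ \sup_{\Theta:\,H(\Theta)\le H}\E\calR(U,T),
\]
where the algorithm may be randomized and may depend on $H$ and $T$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following hold for $H\ge C$.
\begin{enumerate}
\item[(a)] If $d\le H^c$ and $n,T\ge H$, then $\calR^*\ge\exp(c\,d\log^2H/\log\log H)$.
\item[(b)] If $n,T\ge H$, then $\calR^*\ge\exp(c\log^2H)$ for every $d\ge1$.
\item[(c)] If $d\ge C$, $n\ge d$ and $T\ge d+2$, then $\calR^*\ge H^{cd}$.
\end{enumerate}
\end{theorem}

Part (c) is the argument of \citet{ch}, adapted to Gaussian noise. Parts (a) and (b) are the new ones. To compare with Theorem~\ref{thm:regret}, take $n=T=\lceil H\rceil+d+2$. Part (a) for $d\le H^c$ and part (c) for $d>H^c$ give, for large $H$,
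\[
\frac{\Lambda}{\log\Lambda}\ \lesssim\ \log\calR^*\ \lesssim\ \Lambda,\qquad\Lambda=d\log^2H .
\]
Moreover, $\calR^*=H^{\Theta(\log H)}$ for fixed $d$ by (b), and $\calR^*=e^{\Theta(d)}$ for fixed $H\ge C$ by (c). The full proof is in Appendix~\ref{app:lower}.

\begin{proof}(sketch)
For (a) we use a vector autoregression with output $y_t\in\R^d$ and independent Gaussian coefficients. Let $Y=\sum_{k\ge0}y_{k+1}z^k$. For a gain parameter $\gamma\ge1$, the learner's predictive variance is bounded below by a constant times
\begin{equation}\label{eq:lambda}
\lambda_t^2=\min\big\{|q|^2+\gamma\,|[qY]_t|^2:\ q\in\R[z],\ \deg q<t,\ q(0)=1\big\}.
\end{equation}
Let $\mathcal T_t$ be the Toeplitz matrix of the map $q\mapsto[qY]_t$ on polynomials of degree less than $t$, and let $\Gamma_t(Y)=\det(\mathcal T_t^\top\mathcal T_t)$.

\begin{lemma}[Volume formula]\label{lem:volume}
For every real scalar series $g$ with $g(0)=1$ and every $R>0$,
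\[
\int_{\R^{td}}\exp\Big(-\frac{|[gY]_t|^2}{2R^2}\Big)\,\Gamma_t(Y)^{-(d-1)/2}\,d[Y]_t=\Big(R\,|S^{d-1}|\sqrt{\pi/2}\Big)^t\le(42R)^t .
\]
\end{lemma}

\begin{lemma}[Covering]\label{lem:net}
Let $t\le t'\le p$ and $\omega>0$. There is a set of at most $(3p^2)^t$ real scalar series $g$ with $g(0)=1$, depending only on $t,p,\omega$, with the following property. If $\sqrt{p\gamma}\,|[Y]_{t'}|\le e^{\omega t'/t}$, then some $g$ in the set satisfies $|[gY]_t|\le6e^\omega\lambda_{t'}/\sqrt\gamma$.
\end{lemma}

Feedback can shift the next output but cannot reduce its conditional variance. By Lemma~\ref{lem:volume}, every fixed filtering of the output is therefore at least about $\gamma^{(d-1)/2}$ times the earlier predictive standard deviations. By Lemma~\ref{lem:net}, this forces later predictive standard deviations to be larger by a factor $\gamma^{\Omega(d)}$. The cycle can be repeated on the order of $\log H/\log\log H$ times.

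For (b) we hide one unstable mode at each dyadic time scale. The learner excites a mode before it can see it, and must then cancel it with polynomially larger inputs. Those inputs excite the next mode.
\end{proof}

\section{Discussion}
For a given cost of optimal control, the exponential price of learning from scratch is set by the number of inputs. A system with few inputs and bounded $H$ can be learned at polynomial cost in any state dimension. On the other hand, a stabilizing controller is worth a superpolynomial factor in $H$ even when there is only one input.

We have not determined the exponent up to a constant when $d$ and $H$ grow together. The remaining gap is a factor $\log\log H$ for $d\le H^c$, and at most $O(\log d)$ otherwise. Our universal constants are large, so Algorithm~\ref{alg:stab} establishes what is possible and is not yet a practical design. It would also be useful to know the corresponding price under partial observation, and the price for an individual system.

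\appendix
\section{Proofs from Section~\ref{sec:stab}}
In this appendix the exponent in $h^{O(1)}$ does not depend on $a$ or $b$. We use three standard facts.

First, if $H(\Theta)\le h$, the Riccati equation gives $I\preceq P$, $K^\top K\preceq P$ and $L^\top PL\preceq(1-1/h)P$. Hence
\begin{equation}\label{eq:basic}
\norm K,\norm L,\norm B\le\sqrt h,\qquad\norm\Theta\le2h,\qquad\norm{L^k}\le\sqrt h\,e^{-k/(2h)} .
\end{equation}
Also $H(r\Theta)\le h$ for $0<r\le1$, because the gain $K$ costs no more in the system $r\Theta$ than in $\Theta$.

Second, completing the square gives, for every $\zeta=(x,u)$,
\begin{equation}\label{eq:square}
|\zeta|^2+|\Theta\zeta|_P^2-|x|_P^2=|u-Kx|^2_{I+B^\top PB}.
\end{equation}

Third, call a series $\zeta=(X,U)$ a \emph{trajectory} if $X=z\Theta\zeta$. Impulse responses are trajectories. Substituting $U=FX+(U-FX)$ shows that, for every trajectory and every gain $F$,
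\begin{equation}\label{eq:factor}
\zeta=Y^F\,(U-FX).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}
Let $G=A+BF$ and $g=r_{j-1}^{-m}=h^{4a}$. Since $F$ is $r_{j-1}$-good, $\norm{G^k}\le h^ag^{k/m}$ for all $k$. Note that $m\le8ah\log h$. Let $\alpha_0\ge\nu$ be the value of $\alpha$ at the start of the stage. Experiment $i$ starts at a time $t_i$ and has amplitude $\alpha_i=\rho^i\alpha_0$. We analyze the experiments with the abort test switched off.

\paragraph{The data.}
For $0\le k\le m$, the matrix with columns $x_{t_i+k}/\alpha_i$, $1\le i\le d$, equals
\[
G^{k-1}B\,1_{k\ge1}+\sum_{l\ge1}\rho^{-l}G^{lm+k-1}BS^l+R_k .
\]
Here $Se_i=e_{i-1}$ and $Se_1=0$, so the sum accounts for the earlier impulses. The matrix $R_k$ accounts for the initial state and the disturbances. Its $i$th column has norm at most $\rho^{-i}h^ag^i(\sqrt\rho+im)$. The $l$th term of the sum has norm at most $\rho^{-l}h^{a+1}g^{l+1}$.

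For $b$ large relative to $a$, summing over $i$ and $l$ bounds the last two terms by $h^{O(a)}\rho^{-1/2}$, uniformly in $d$. So $|x_{t_i+k}|\le(h^{a+1}g+1)\alpha_i\le\sqrt\rho\,\alpha_i$, and no abort occurs. Let $Z_k$ consist of the $d$ columns of $Z$ recorded at step $k$ of the experiments. For $b$ large we also get
\[
\norm{Z_k-Y_k^F}\le\kappa\quad(k<m),\qquad\norm{X^+-\Theta Z}\le m\sum_{i\ge1}\rho^{-i}\le\kappa .
\]

\paragraph{The estimate.}
We have $\hat\Theta-\Theta=MD$ with
\[
M=\kappa^{-1}(X^+-\Theta Z)Z^\top(ZZ^\top+\kappa^2I)^{-1/2}-\Theta D .
\]
Since $\norm D\le1$, this gives $\norm M\le1+2h$. Since $\norm{DZ}\le\kappa$, we have $\norm{DY^F_k}\le2\kappa$ for $k<m$.

By \eqref{eq:factor}, $Y^K=Y^FV$ with $V=[-F,I]Y^K$, and $\norm V_1\le h^{O(1)}$ by \eqref{eq:basic}. Hence
\[
\sum_{k<m}\norm{DY_k^K}\le\kappa m\,h^{O(1)}.
\]
For $j<J$ we have $r^m=h^{-2a}$. For $j=J$ we have $e^{-m/(2h)}\le h^{-2a}$. In both cases \eqref{eq:basic} gives $\sum_{k\ge m}r^k\norm{Y_k^K}\le h^{O(1)-2a}$.

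Finally, $Y^{K(r\Theta)}=Y^KV'$ by \eqref{eq:factor}, and $\norm{V'}_r\le h^{O(1)}$ by \eqref{eq:basic} applied to $r\Theta$. Therefore
\[
\norm{DY^{K(r\Theta)}}_r\le h^{O(1)}(\kappa m+h^{-2a})\le\beta
\]
when $a$, and then $b$, is large. \qed

\subsection{Proof of Lemma~\ref{lem:syn}}\label{app:syn}
Replace $\Theta$, $\hat\Theta$ and $M$ by $r\Theta$, $r\hat\Theta$ and $rM$. We may then assume $r=1$, so that $H(\Theta)\le h$ and $\norm{DY^K}_1\le\beta$. Let $(\zeta_k)$ minimize \eqref{eq:plan}, and let $E_k=X_{k+1}-\Theta\zeta_k$ for $0\le k\le N$.

\paragraph{The plan nearly follows $K$.}
Problem \eqref{eq:plan} is a strictly convex quadratic that separates over columns, and the minimizing column is linear in its initial value. So for each unit $v\in\R^d$, the sequence $(\zeta_kv)$ solves the one-column problem started at $(0,v)$.

Compare it with $(Y_k^Kv)_{k\le N}$. The first term of the objective is then at most
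\[
J_v:=|v|^2_{I+B^\top PB}\le1+h^2 .
\]
The penalties total at most $h^{O(1)}\beta$, by \eqref{eq:id} and $\norm{L^NB}\le\beta$. So the minimum is at most $J_v+h^{O(1)}\beta\le2h^2$. Since $E_k=(X_{k+1}-\hat\Theta\zeta_k)+MD\zeta_k$, we obtain
\begin{equation}\label{eq:planbounds}
\sum_k|\zeta_kv|^2\le J_v+h^{O(1)}\beta\le2h^2,\qquad\sum_k|E_kv|^2\le h^{O(1)}\beta .
\end{equation}

Sum \eqref{eq:square} over the pairs $\zeta_kv$, $0\le k\le N$. The term $k=0$ on the right equals $J_v$. Using $X_0=X_{N+1}=0$, we get
\[
J_v+\sum_{k=1}^N|(U_k-KX_k)v|^2\le\sum_{k=0}^N|\zeta_kv|^2+\sum_{k=0}^N\big(|X_{k+1}v-E_kv|_P^2-|X_{k+1}v|_P^2\big).
\]
By \eqref{eq:planbounds} and Cauchy--Schwarz, the right side is at most $J_v+h^{O(1)}\sqrt\beta$. Hence, for $a$ large,
\[
\norm{\mathbf U-K\mathbf X}\le Nh^{O(1)}\beta^{1/4}\le\delta .
\]

\paragraph{The fitted gain.}
We have $\norm{\mathbf X^\top(\mathbf X\mathbf X^\top+\delta^2I)^{-1}}\le1/(2\delta)$. Therefore $\norm F\le\norm K+\frac12\le h$, and
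\[
\norm{\mathbf U-F\mathbf X}=\norm{\delta^2\mathbf U(\mathbf X^\top\mathbf X+\delta^2I)^{-1}}\le\tfrac12\norm K\delta+\delta\le h\delta .
\]

\paragraph{Stability.}
Let $\zeta=\sum_k\zeta_kz^k$ and $E=\sum_kE_kz^k$. The state block $X$ of $\zeta$ satisfies $X=z(\Theta\zeta+E)$. Hence
\[
\zeta'=\zeta-z\,(I,K)(I-zL)^{-1}E
\]
is a trajectory, and $\norm{\zeta'-\zeta}_1\le Nh^{O(1)}\sqrt\beta\le1$. By \eqref{eq:factor}, $\zeta'=Y^FV$ with $V=[-F,I]\zeta'$. For $a$ large,
\[
\norm{V-I}_1\le Nh\delta+Nh^{O(1)}\sqrt\beta\le\tfrac12 .
\]
Inverting $V$ by its Neumann series gives $\norm{Y^F}_1\le2\norm{\zeta'}_1\lesssim Nh$. With $G=A+BF$,
\[
(I-zG)^{-1}=(I-zL)^{-1}+z(I-zG)^{-1}B\,(F-K)(I-zL)^{-1}.
\]
The series $z(I-zG)^{-1}B$ is the state block of $Y^F$. So $\sum_k\norm{G^k}\le ah^{O(1)}\le h^a$ for $a$ large. \qed

\section{Proofs from Section~\ref{sec:regret}}
The constants $a$ and $b$ are now fixed. By taking $C_0$ large, we may assume that $\sqrt\theta$ exceeds any given fixed power of $h+n+d$ in every epoch. Every gain used in a round with guess $h$ has norm at most $h$.

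\subsection{Proof of Lemma~\ref{lem:epoch}}
Let $s=(n/\tau)^{1/4}$ and $G=A+BF$, and switch off the abort test. Then $x_{t+1}=\mu_t+\varepsilon_t$ with $\mu_t=Gx_t+sB\eta_t$. Put $\bar x_t=x_t1_{|x_t|\le\theta}$ and $\bar\mu_t=\mu_t1_{|\mu_t|\le2\theta}$. All sums below run over the epoch.

Let $\mathcal E$ be the event that $|\varepsilon_t|,|\eta_t|\le\sqrt\theta$ for all $t$, and that each of
\[
\sum(\varepsilon_t\varepsilon_t^\top-I),\quad\sum(\eta_t\eta_t^\top-I),\quad\sum\varepsilon_t\eta_t^\top,\quad\sum\bar x_t\eta_t^\top,\quad\sum\bar x_t\varepsilon_t^\top,\quad\sum\bar\mu_t\varepsilon_t^\top
\]
has Frobenius norm at most $\theta^2\sqrt\tau$. The entries of the first three matrices are sums of independent centered variables of bounded subexponential norm. The entries of the last three are sub-Gaussian with variance proxy $4\theta^2\tau$. An entrywise union bound, together with the Gaussian norm tail, gives $\P(\mathcal E^c)\le e^{-\sqrt\theta}$.

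Suppose that $\mathcal E$ holds and the epoch is completed. Then $\bar x_t=x_t$ throughout, and $\bar\mu_t=\mu_t$ except possibly at the last step. Since
\[
x_{t+1}x_{t+1}^\top\succeq\varepsilon_t\varepsilon_t^\top+\mu_t\varepsilon_t^\top+\varepsilon_t\mu_t^\top,
\]
the Gram matrix of the regressors $(x_t,\eta_t)$ is at least $(\tau-C\theta^2\sqrt\tau)I\succeq\tau I/2$. So the estimate is unique, and $\hat G=\hat A+\hat BF$ satisfies $\fro{\hat G-G}\le4\theta^2/\sqrt\tau$.

The normal equation for the second block reads
\[
s(\hat B-B)\sum\eta_t\eta_t^\top=\sum\varepsilon_t\eta_t^\top-(\hat G-G)\sum x_t\eta_t^\top .
\]
Thus $\fro{\hat B-B}\le2(\fro{\sum\varepsilon_t\eta_t^\top}+4\theta^4)/(s\tau)$. Since $\hat A-A=(\hat G-G)-(\hat B-B)F$ and $s\ge\tau^{-1/4}$,
\[
\fro{\hat\Theta-\Theta}\le\Delta:=\frac{4h}{s\tau}\Big\lVert\sum\varepsilon_t\eta_t^\top\Big\rVert_{\mathrm F}+\frac{\theta^3}{\sqrt\tau}.
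\]
On $\mathcal E$ we have $\Delta\le\tau^{-1/5}$. Also $\E\Delta^2\lesssim h^2nd/(s^2\tau)+\theta^6/\tau\lesssim h^2d\sqrt{n/\tau}$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
We use the following weak form of the Riccati perturbation bounds of \citet{sf}. There is a universal $C_1$ such that, if $H(\Theta_1)\le h$ and $\fro{\Theta_2-\Theta_1}\le h^{-C_1}$, then
\begin{equation}\label{eq:pert}
H(\Theta_2)\le2h,\qquad\fro{K(\Theta_2)-K(\Theta_1)}\le h^{C_1}\fro{\Theta_2-\Theta_1}.
\end{equation}
We also note that if $\norm{F-K}\le H^{-3}$, then $A+BF$ contracts $|\cdot|_P$ by the factor $1-1/(4H)$. Hence
\begin{equation}\label{eq:near}
\norm{(A+BF)^k}\le\sqrt H\,e^{-k/(4H)} .
\end{equation}

Let $g_t=|u_t-Kx_t|^2_{I+B^\top PB}$. By \eqref{eq:square},
\begin{equation}\label{eq:costid}
\E\calJ(U,T)=T\tr P+\E\sum_{t<T}g_t-\E|x_T|_P^2 .
\end{equation}
Under $U^*$ we have $g_t=0$ and $\E|x_T|_P^2\le nH^2$. So $\E\calR(U,T)\le nH^2+\E\sum_{t<T}g_t$.

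\paragraph{Step 1: a round with $h\ge H$ rarely aborts.}
Condition on the history at the start of the round. If $F$ is $1$-good and $G=A+BF$, then $\norm{G^k}\le1/2$ for some $k\le2h^a$. Hence
\begin{equation}\label{eq:decay}
\norm{G^t}\le2h^a2^{-t/(2h^a)}\qquad(t\ge0).
\end{equation}

Stabilization and cooling take at most $\nu^3$ steps. Outside an event of probability $\nu^3e^{-\nu^2/4}$, we have $|\varepsilon_t|\le\nu$ during these steps. Theorem~\ref{thm:stab} then gives a $1$-good gain. The states during cooling are at most $h^a(\bar\nu/\sqrt\rho+\nu)\le\bar\nu$, so there is no abort. By \eqref{eq:decay}, the state after cooling is a vector of norm at most $1$ plus a centered Gaussian with covariance at most $h^{2a}I$. With $\theta_0=\tau_0^{1/100}$, its norm is at most $h^{a+1}\sqrt{\theta_0}$ except with probability $e^{-\theta_0/4}$.

Now suppose that an epoch starts with a $1$-good gain and $|x|\le h^{a+1}\sqrt\theta$, and that its event $\mathcal E$ holds. Its states are at most $2h^{2a+1}\sqrt\theta\le\theta$, so it is completed. By \eqref{eq:decay}, it ends with $|x|\le h^{a+1}\sqrt\theta$. By Lemma~\ref{lem:epoch}, \eqref{eq:pert} and \eqref{eq:near}, the estimate passes the test and the next gain is $1$-good. By induction and a union bound, the round aborts with probability at most $e^{-2hd}$.

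Let $p_h$ be the probability that the round with guess $h$ is started. We have shown that $p_{h^2}\le e^{-2hd}$ for $h\ge H$. The first guess that is at least $H$ is at most $H^2$. So for each constant $C$ there is a constant $C'$ with
\begin{equation}\label{eq:sums}
\sum_h\sqrt{p_h}\,e^{Cd\log^2(hH)}\le e^{C'd\log^2H},\qquad\sum_hp_hh^C\le H^{C'} .
\end{equation}

\paragraph{Step 2: the beginning of each round.}
Draw $\eta_t$ at all times, whether or not it is used, and put
\[
W=n^{C_0}+T^{1/100}+\max_{t<T}(|\varepsilon_t|+|\eta_t|).
\]
An epoch that starts before time $T$ has $\tau\le\max\{\tau_0,2T\}$. Consider a round with any guess $h$ and initial state $x$. The abort tests ensure that each pair $(x_t,u_t)$ it plays before time $T$ has norm at most $e^{Cd\log^2h}(|x|+W)$. The next round starts from a state of norm at most $2H$ times this bound, plus $W$.

The guesses grow by squaring, and fewer than $\log h$ rounds precede the guess $h$. By induction, $\nu$ and all pairs played before time $T$ in the round with guess $h$ are bounded by $We^{Cd\log^2(hH)}$.

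Stabilization, cooling and the first epoch together last at most $2\nu^3$ steps, and $g_t\le H^C|(x_t,u_t)|^2$. So these steps contribute at most $W^5e^{Cd\log^2(hH)}$ to $\sum_{t<T}g_t$. We have $(\E W^{10})^{1/2}\le(n+d)^CT^{1/10}$. By Cauchy--Schwarz and \eqref{eq:sums}, their expected contribution over all rounds is at most
\[
n^Ce^{Cd\log^2H}\,T^{1/10}\le\sqrt T+\big(n^Ce^{Cd\log^2H}\big)^{5/4}.
\]

\paragraph{Step 3: the remaining epochs.}
Consider an epoch of length $\tau\ge2\tau_0$ that starts before time $T$, so $\tau\le2T$. The abort test bounds its conditional expected contribution by $H^C\tau^2$. Summing over $\tau$, the epochs whose predecessor's event $\mathcal E$ failed contribute at most $H^C$ per started round in expectation.

Suppose instead that the predecessor's event $\mathcal E$ held. Its estimate passed the test, so \eqref{eq:pert} applies with $\Theta_1=\hat\Theta$ and $2h$ in place of $h$. This gives $H\le4h$ and $\fro{F-K}\le h^C\Delta\le H^{-3}$. The epoch either aborts at once or starts with $|x|\le\theta$. Switching off later aborts only increases $\sum g_t$. By \eqref{eq:near}, the conditional covariance of each $x_t$ is then at most $h^CI$, and the squared norms of the conditional means sum to at most $h^C\theta^2$. So the conditional expected contribution is at most
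\[
h^C\big(\Delta^2(\tau+\theta^2)+d\sqrt{n\tau}\big).
\]
By Lemma~\ref{lem:epoch}, its mean given that the round starts is at most $h^Cd\sqrt{n\tau}$. Summing over dyadic $\tau\le2T$, and then over rounds by \eqref{eq:sums}, gives $H^Cd\sqrt{nT}$. \qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}
\subsection{Two reductions}
First, early costs cannot be recovered later. If $H(\Theta)\le H$ and $T\ge t_0$, then every algorithm satisfies
\begin{equation}\label{eq:refund}
\E\calR(U,T)\ge\E\calJ(U,t_0)-(t_0+1+4H^3)\,nH .
\end{equation}
We use an argument of \citet{lr}. Let $P_i$ be the optimal cost matrix for $i$ steps, with $P_0=0$, and let $\vartheta=4H^3/(1+4H^3)$. By \eqref{eq:basic}, $|\Theta\zeta|_P^2\le\vartheta(|\zeta|^2+|\Theta\zeta|_P^2)$. With \eqref{eq:square} this gives, for $\zeta=(x,u)$,
\[
|\zeta|^2+(1-\vartheta^i)|\Theta\zeta|_P^2\ge(1-\vartheta^{i+1})|x|_P^2 .
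\]
So $P_i\succeq(1-\vartheta^i)P$ by induction. The last $T-t_0$ steps therefore cost at least $\sum_{i<T-t_0}\tr P_i\ge(T-t_0-1-4H^3)\tr P$ in expectation. Since $\E\calJ(U^*,T)\le T\tr P$ by \eqref{eq:costid}, inequality \eqref{eq:refund} follows.

Second, $\calR^*$ is nondecreasing in $n$ and $d$. Extra states can be made decoupled noise, which costs the same under every algorithm. Extra inputs can be given zero columns in $B$.

In each part of Theorem~\ref{thm:lower} it thus suffices to bound $\E\calJ(U,t_0)$ from below on a system with at most the stated dimensions. The term subtracted in \eqref{eq:refund} will be polynomial in $H$ and $d$, and is absorbed by decreasing $c$.

\subsection{Proof of Lemma~\ref{lem:volume}}
The substitution $Y\mapsto gY$ has Jacobian $1$ and multiplies $\mathcal T_t$ on the right by a unit triangular matrix. Also, $\Gamma_t$ is homogeneous of degree $2t$. So we may take $g=1$ and $R=1$. Call the integral $I_t$. Polar coordinates give $I_1=|S^{d-1}|\sqrt{\pi/2}$.

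For $t\ge2$ we use one step of the Schur algorithm \citep[see][]{ks} as a change of variables. Write $Y=\sum_kY_kz^k$, let $v=Y_0/|Y_0|$, and define the power series
\[
Y'=vv^\top Y+z^{-1}(I-vv^\top)Y .
\]
Let $\mu_k(Y)=\min_{q(0)=1}|[qY]_k|$. Successive Schur complements give $\Gamma_t(Y)=\prod_{k=1}^t\mu_k(Y)^2$.

For $k\ge2$, the coefficient $q_{k-1}$ enters $[qY]_k$ only through the $v$-component of the last coefficient. It can be chosen to cancel that component. The remaining nonzero components are exactly those of $[qY']_{k-1}$. Hence $\mu_k(Y)=\mu_{k-1}(Y')$, and
\[
\Gamma_t(Y)=|Y_0|^2\,\Gamma_{t-1}(Y').
\]

Write $dY_0=|Y_0|^{d-1}\,d|Y_0|\,dv$. The factor $|Y_0|^{d-1}$ cancels against the one in $\Gamma_t^{-(d-1)/2}$. For fixed $v$, the map
\[
(|Y_0|,Y_1,\dots,Y_{t-1})\mapsto([Y']_{t-1},\ v^\top Y_{t-1})
\]
is a linear isometry onto $\{v^\top Y'_0>0\}\times\R$. The remaining integrand is even in $Y'$. Therefore $I_t=|S^{d-1}|\cdot\frac12I_{t-1}\cdot\sqrt{2\pi}$, which proves the identity. The inequality follows from $\max_d|S^{d-1}|<33.1$. \qed

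\subsection{Proof of Lemma~\ref{lem:net}}
Let $r=e^{-\omega/t}$. The set consists of the series $g$ with $g(rz)=\exp(\sum_{0<i<t}c_iz^i)$, where each $c_i$ is a multiple of $1/p$ in $[-p,p]$.

Let $q$ attain the minimum in \eqref{eq:lambda} at time $t'$. Write $\lambda=\lambda_{t'}$, and let $\bar Y$ be $Y$ truncated to $t'$ coefficients. The first $t'$ coefficients of $q\bar Y$ have norm at most $\lambda/\sqrt\gamma$. The others have norm at most $\sqrt p\,\lambda|[Y]_{t'}|$, because $|q|\le\lambda$. So the root mean square of $|q\bar Y|$ on the circle $|z|=r$ is at most
\[
\lambda/\sqrt\gamma+r^{t'}\sqrt p\,\lambda|[Y]_{t'}|\le2\lambda/\sqrt\gamma .
\]

Write $q=\prod_l(1-z/z_l)$, and replace each root with $|z_l|<r$ by $r^2/\bar z_l$. On the circle, each replacement multiplies the modulus by $|z_l|/r<1$. We obtain a real polynomial $\tilde q$ with $\tilde q(0)=1$, with all roots $\tilde z_l$ of modulus at least $r$, and with the same bound on the root mean square of $|\tilde q\bar Y|$.

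The $i$th coefficient of $\log\tilde q(rz)$ is $-\frac1i\sum_l(r/\tilde z_l)^i\in[-p,p]$. Rounding the coefficients with $i<t$ gives a member $g$ of the set such that $g(rz)\equiv\tilde q(rz)e^{f(z)}$ modulo $z^t$, where $\norm f_1\le1$. Hence $|[gY]_t|\le r^{-t}\cdot e\cdot2\lambda/\sqrt\gamma\le6e^\omega\lambda/\sqrt\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
\paragraph{The systems.}
Let $p=\lfloor H^{1/27}\rfloor$, and choose $c$ so that $d\le p^{1/5}$. Put
\[
\sigma^2=dp^{24},\qquad v_0=\frac1{dp^4},\qquad\gamma=\sigma^2v_0=p^{20}.
\]
The state consists of $y_t\in\R^d$ and a register $\phi_t=(\phi_t^1,\dots,\phi_t^p)\in\R^{dp}$, so its dimension is at most $H$. The dynamics are
\[
y_{t+1}=\Psi\phi_t+u_t+\varepsilon_t^0,\qquad\phi^1_{t+1}=\sigma y_t+\varepsilon_t^1,\qquad\phi_{t+1}^{j+1}=\phi_t^j+\varepsilon_t^{j+1}.
\]
The entries of $\Psi$ are independent $\calN(0,v_0)$. By Markov's inequality, $\norm\Psi\le1$ with probability at least $1-1/p$. In that case the feedback $u=-\Psi\phi$ empties the noiseless system in $p+1$ steps, so $\norm P\le2\sigma^2(p+1)\le H$. Also $\norm B=1$.

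Fix an algorithm. Probabilities below include the draw of $\Psi$. Let
\[
\omega=d\log p,\qquad k=\Big\lfloor\frac{\log p}{5\log\log p}\Big\rfloor .
\]
We show that $|[Y]_p|>e^{k\omega/2}$ with probability $1-o(1)$ as $p\to\infty$. Then some system in the class has $\E\calJ(U,p+1)\ge e^{k\omega}/2$, which proves (a).

\paragraph{Predictive variances.}
Given the history through $u_t$, the vector $y_{t+1}$ is Gaussian with covariance $s_t^2I_d$. By Bayesian linear regression,
\[
s_t^2=\min_{q_0=1}\Big(\sum_{i=0}^tq_i^2+v_0\Big|\sum_{i=0}^tq_i\phi_{t-i}\Big|^2\Big)\ge1 .
\]
The vector $\phi_t^j$ is $\sigma y_{t-j}$ plus a sum of at most $p$ noise vectors, where $y_i=0$ for $i\le0$. Collect these noise sums, for $t\le p$, in a matrix $\Xi$. The event $\mathcal G=\{v_0\fro\Xi^2\le1\}$ has probability at least $1-1/p$.

On $\mathcal G$, for $2\le t\le p$ and every $q$,
\[
\gamma|[qY]_{t-1}|^2\le2v_0\Big|\sum_iq_i\phi_{t-i}\Big|^2+2|q|^2 .
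\]
Hence $s_t^2\ge\lambda_{t-1}^2/3$, with $\lambda_t$ as in \eqref{eq:lambda}. The sequence $\lambda_t$ is nondecreasing and at least $1$. Schur complements give
\[
D_t:=\prod_{i=1}^t\lambda_i^2=\det(I+\gamma\mathcal T_t^\top\mathcal T_t)\ge\gamma^t\Gamma_t(Y).
\]

Let $f_i$ be the conditional density of $y_{i+1}$ given the history. For a function $\psi\ge0$ on $\R^{td}$, conditioning backward in time shows that $\E[\psi([Y]_t)/\prod_{i<t}f_i(y_{i+1})]=\int\psi$. Since $f_i\le(2\pi s_i^2)^{-d/2}$, we obtain for $2\le t\le p$
\begin{equation}\label{eq:density}
\E\big[1_{\mathcal G}\,\psi([Y]_t)\,D_{t-2}^{d/2}\big]\le\int\psi .
\end{equation}

\paragraph{One cycle of growth.}
Fix a multiple $t$ of $k$ with $\sqrt p\le t\le p/k$. Let $g$ range over the set in Lemma~\ref{lem:net}. Let $R$ range over the powers of two in $[\gamma^{-1/2},12e^{(k+1)\omega}]$, of which there are at most $p$. Apply \eqref{eq:density} to the integrand of Lemma~\ref{lem:volume}. By Markov's inequality and a union bound, the following holds on $\mathcal G$ outside an event of probability $p2^{-t}$:
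\begin{equation}\label{eq:allg}
e^{-|[gY]_t|^2/(2R^2)}\,\Gamma_t^{-(d-1)/2}D_{t-2}^{d/2}\le(252p^2R)^t\qquad\text{for all }g,R .
\end{equation}

Suppose also that $|[Y]_p|\le e^{k\omega/2}$. For large $p$, both $\lambda_p$ and $\sqrt{p\gamma}\,|[Y]_p|$ are then at most $e^{k\omega}$. Take $g$ from Lemma~\ref{lem:net} with $t'=kt$. Take $R$ to be the least power of two that is at least $6e^\omega\lambda_{kt}/\sqrt\gamma$.

We have $\Gamma_t\le\gamma^{-t}D_t$ and $D_{t-2}\ge e^{-4k\omega}D_t$. So the left side of \eqref{eq:allg} is at least
\[
e^{-1/2-2dk\omega}\gamma^{t(d-1)/2}D_t^{1/2}.
\]
Since $t\ge\sqrt p\ge3dk\omega$, taking $t$th roots gives
\[
\lambda_{kt}\ge\frac{\gamma^{d/2}D_t^{1/(2t)}}{Cp^2e^\omega}.
\]
By monotonicity, $D_t^{1/(2t)}\ge\lambda_{t/k}^{1-1/k}\ge e^{-\omega}\lambda_{t/k}$. Also $\gamma^{d/2}=e^{10\omega}$ and $Cp^2\le e^{3\omega}$. We conclude that
\begin{equation}\label{eq:cycle}
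\lambda_{kt}\ge e^{5\omega}\lambda_{t/k}.
\end{equation}

\paragraph{Iteration.}
For large $p$ we have $\lceil\sqrt p\,\rceil k^{2k}\le p$. Apply \eqref{eq:cycle} at $t=\lceil\sqrt p\,\rceil k^{2i+1}$ for $0\le i<k$. This gives $\lambda_p\ge e^{5k\omega}$, contradicting $\lambda_p\le e^{k\omega}$. Therefore
\[
\P\big(|[Y]_p|\le e^{k\omega/2}\big)\le1/p+kp\,2^{-\sqrt p}=o(1). \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
It suffices to take $d=1$. Let $k=\lfloor c'\log H\rfloor$ for a small universal $c'$, and put
\[
p=2^{3k},\qquad\sigma=p^8,\qquad m=\sigma^8,\qquad\tau_j=2^{k+j},\qquad r_j=\sigma^{-1/\tau_j}\quad(0\le j\le k+1).
\]
For large $k$ we have $r_j\ge1/2$, and $1-r_j\ge1/p$.

\paragraph{The systems.}
The state has three parts, and every coordinate receives independent standard noise.
\begin{itemize}
\item A shift register of length $\tau_k$ is fed by $u_t$. Its entry at depth $\tau_j$ is $b_t^j=u_{t-\tau_j}+n_t^j$. Here $u_s=0$ for $s<0$, and $n_t^j$ is Gaussian noise of variance at most $p$.
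\item A scalar mode obeys $\xi^0_{t+1}=\xi_t^0/r_0+\sigma^{-2}u_t+w_t^0$.
\item For $1\le j\le k$, a block $x^j\in\R^m$ obeys
\[
x_{t+1}^j=V_j\big(z_j^{-1}V_j^\top x_t^j+b_t^j\big)+\varepsilon_t^j .
\]
Here $V_j$ is a uniformly random $m\times2$ matrix with orthonormal columns, $\R^2$ is identified with $\mathbb C$, and $z_j$ is a uniformly random root of $z^{\tau_j}=-1/\sigma$.
\end{itemize}
All these draws are independent. The dimension is $\sigma^{O(1)}$, and $\norm B^2\le2$. With $\xi_t^j=V_j^\top x_t^j$ and $w_t^j=V_j^\top\varepsilon_t^j$,
\begin{equation}\label{eq:mode}
z_j^t\xi_t^j=\xi^j_0+\sum_{s<t}z_j^{s+1}(b_s^j+w_s^j).
\end{equation}

\paragraph{The systems are easy to control.}
Start the noiseless system from a unit vector, and let $u(z)=\sum_su_sz^s$. The right side of \eqref{eq:mode} tends to zero if $u(z_j)$ takes one prescribed value, of modulus $\sigma^{O(1)}$. The scalar mode similarly prescribes $u(r_0)$. Together with the complex conjugates, these are $2k+1$ interpolation conditions in the unit disc.

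Consider the pseudohyperbolic distance $|z-z'|/|1-\bar zz'|$ between the nodes. Nodes on different circles are at distance at least $1/4$, because $r_j=r_{j+1}^2$. Conjugate nodes are at distance at least $r_j\sin(\pi/\tau_j)\ge1/p$. Lagrange interpolation with Blaschke products therefore gives an input with real coefficients and
\[
\sup_{|z|\le1}|u(z)|\le(2k+1)\,16^kp\,\sigma^{O(1)}=\sigma^{O(1)}.
\]
Under this input $\xi_t^j=-\sum_{s\ge0}z_j^{s+1}b^j_{t+s}$, so the $\ell_2$ norm of $\xi^j$ is at most $p$ times that of $b^j$. The scalar mode is handled in the same way. Components orthogonal to $V_j$ vanish after one step. The total cost is thus $\sigma^{O(1)}$. For small $c'$, both $H(\Theta)$ and the dimension are at most $H$.

\paragraph{The mode $z_j$ is hidden until time $\tau_j$.}
Condition on the algorithm's random seed, the register noise and all the $w_t^j$. These are jointly independent of the $V_j$ and $z_j$. For large $k$, with probability at least $3/4$,
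\begin{equation}\label{eq:noise}
|n_t^j|,|w_t^j|\le p\quad(t\le p),\qquad\Big|\sum_{s<p}r_0^{s+1}w_s^0\Big|\ge\frac1{10}.
\end{equation}
Assume this. The matrix $X^j=[x_1^j,\dots,x_{\tau_j}^j]$ does not depend on the inputs, because of the delay. For each value of $z_j$, its law is invariant under left multiplication by orthogonal matrices. So that law is determined by the law of its Gram matrix.

The Gram matrix is $S+M$. Here $S$ is a $\tau_j\times\tau_j$ Wishart matrix with $m-2$ degrees of freedom. The matrix $M$ is the Gram matrix of $\xi_1^j,\dots,\xi_{\tau_j}^j$, which is fixed given $z_j$. By \eqref{eq:mode}, $\fro M\le4\sigma^2p^5$. Differentiating the Wishart density in the direction $M$ gives
\[
\mathrm{TV}(S+M,S)\le\E\big|\tr\big(M((m-\tau_j-3)S^{-1}-I)\big)\big|\lesssim\frac{\fro M\,\tau_j}{\sqrt m}\lesssim p^{-10}.
\]
The middle inequality holds because the entries of $(m-\tau_j-3)S^{-1}-I$ have mean zero and variance $O(1/m)$, by the inverse Wishart moment formulas.

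There are at most $p$ candidates for each $z_j$. For each candidate, construct a version of $V_j$ and of the block's noise, coupling $X^j$ maximally to its version for one reference candidate. Do this independently for different $j$. With conditional probability $1-o(1)$, every $X^j$ is then the same for all candidates.

Now run the algorithm on every vector $(z_1,\dots,z_k)$, using the corresponding versions. Each run has the correct law. On an event of probability at least $1/2$, \eqref{eq:noise} holds and, for every $j$, the inputs before time $\tau_j$ do not depend on $z_j,\dots,z_k$. On that event we can choose $z_1,z_2,\dots,z_k$ in turn so that
\begin{equation}\label{eq:choice}
\Big|\sum_{s<\tau_j}u_sz_j^s\Big|\ge\max_{s<\tau_j}|u_s|r_j^s\qquad(1\le j\le k).
\end{equation}
Each choice is possible by Parseval's identity on the $\tau_j$ equally spaced candidates.

\paragraph{Growth.}
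We claim that this run has $\calJ(U,p+1)\ge p^{4k}$. We may assume that $|\xi_p^j|\le\sigma^k$ for all $j$, since otherwise the claim holds. Then $r_j^p|\xi_p^j|\le\sigma^{k-2^k}\le1/20$.

Let $f_j=\max_{s<p}|u_s|r_j^s$ and $\nu=6\sigma p^2$. The equation of the scalar mode and \eqref{eq:noise} give
\[
f_1\ge f_0\ge\sigma^2/(20p)\ge2\nu .
\]
For $1\le j\le k$, equations \eqref{eq:mode} and \eqref{eq:noise} give $|\sum_{s<p-\tau_j}u_sz_j^s|\le\nu$. For $\tau_j\le s<p$ we have $|u_s|r_j^s\le f_{j+1}/\sqrt\sigma$. Combining these two bounds with \eqref{eq:choice} yields
\[
f_j\le\nu+pf_{j+1}/\sqrt\sigma=\nu+p^{-3}f_{j+1}.
\]
By induction $f_{j+1}\ge p^3f_j/2$. So $\max_{s<p}|u_s|\ge f_{k+1}\ge p^{2k}$, which proves the claim.

There are at most $p^k$ vectors $(z_1,\dots,z_k)$. The expected cost, averaged over the systems, is therefore at least $\frac12p^{-k}p^{4k}=\frac12\,2^{9k^2}$. This is at least $\exp(c\log^2H)$. \qed

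\subsection{Proof of Theorem~\ref{thm:lower}(c)}
Take $n=d$ and $B=I$. Let $A$ have independent $\calN(0,\sigma^2/d)$ entries, where $9\sigma^2=H-1$. With probability at least $1-e^{-d/2}$ we have $\norm A\le3\sigma$. The feedback $u=-Ax$ then shows that $\norm P\le H$.

Given the history, $x_{t+1}$ is Gaussian with covariance $s_t^2I$. Here $s_0=1$, and $s_t^2$ is at least $\sigma^2/d$ times the squared distance from $x_t$ to the span of $x_1,\dots,x_{t-1}$. Given the history before $x_t$, that squared distance stochastically dominates $s_{t-1}^2\chi^2_{d-t+1}$.

By Jensen's inequality, $\E(\chi_l^2/l)^{-1/4}\le\E(\chi_1^2)^{-1/4}<2$ for every $l\ge1$. Therefore
\[
\E s_d^{-1/2}\le2^d(d^d/d!)^{1/4}\sigma^{-d/2}\le(3/\sqrt\sigma)^d .
\]
Markov's inequality gives $\P(s_d^2<\sigma^d)\le(3\sigma^{-1/4})^d$. So for $d,H\ge C$, with probability at least $1/2$ the system is in the class and $|x_{d+1}|^2\ge\sigma^d$. Now apply \eqref{eq:refund} with $t_0=d+2$. \qed

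\end{document}
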